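# LEARNING FROM AVERAGE RATINGS: NEGATIVE SELECTION AND IRONING

Claude

*Autonomous unpublished manuscript*

We study Bayesian customers who see only the number of a product's reviews and their average. Quality has an arbitrary distribution on a bounded interval. Review probabilities are smooth and selection is negative: optimism attracts buyers who leave lower reviews. Reviews are binary, or lie on a star scale on which selection moves them by at most one star. The rating a product would earn if its quality were known then need not increase with quality. We show that the market *irons* this full-information rating. In separable markets, which include those with linear demand in each customer segment, the average rating converges almost surely to an explicit weighted isotonic regression of the full-information rating. This determines which qualities are pooled and gives the long-run learning loss in closed form. Without separability, the rating is asymptotically confined between two explicit ironings. In either case, the time-averaged squared error of beliefs vanishes if and only if the full-information rating is nondecreasing. Finally, with finitely many qualities and no ties, in separable markets and all markets near them, the total scores of pooled products remain a bounded expected distance apart.

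KEYWORDS: Bayesian learning, ironing, isotonic regression, online reviews, selection effect, summary statistics.

## 1. INTRODUCTION

ONLINE PLATFORMS COMPRESS thousands of reviews into one number. That number affects who buys the product, and who buys it affects the number. Kovács and Sharkey (2014), for instance, find that books which win a prize gain readers and then see their ratings fall. A good product that reaches a wide audience may therefore be reviewed less favorably than a poor one bought only by enthusiasts. What do ratings converge to in such a market, and what do customers learn from them?

Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO, built a Bayesian model of this *selection effect*. With two quality levels, they show that summary statistics reveal quality under a separation condition, and that learning can fail without it. They do not determine what happens when it fails. The difficulty is that customers forget the order of reviews, so beliefs are not a martingale. The meaning of each rating depends on how all earlier ratings were interpreted.

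We allow any distribution of quality and consider a platform that displays the number of reviews and their average. Throughout, review probabilities are smooth, selection is negative, and selection moves a review by at most one star. The last condition is automatic for likes and dislikes. The central object is the *full-information rating* $g(Q)$, the mean review that a product of quality $Q$ would receive if everyone knew $Q$. We make three contributions.

First, we characterize long-run ratings. One might expect them to converge to $g(Q)$, with customers learning to invert $g$ even where it slopes down. Instead, the market irons $g$. In *separable* markets, which include those with linear demand in each customer segment, the rating converges to the nondecreasing function closest to $g$ in a weighted least-squares sense. Under linear demand, the weight is the inverse of the gap between the reviews of the average buyer and the marginal buyer. We obtain the pooled qualities, their common rating, the average belief about each product, and the long-run welfare loss. Without separability, all limit points of the rating lie between two explicit ironings of $g$, and we bound the distance between the two.

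Second, we give a necessary and sufficient condition for learning that does not require separability. The time-averaged squared error of beliefs vanishes if and only if $g$ is nondecreasing on the support of quality. The cumulative error after $t$ reviews is of order $t$ if $g$ has a reversal, and of order $\sqrt t$ if $g$ is nondecreasing with a flat stretch. It is at most logarithmic if the slope of $g$ is bounded below by a positive constant.

Third, we show that pooling is very tight. Independent reviews would leave the total scores of two identical products a distance of order $\sqrt t$ apart. In a separable market, the expected distance between *different* products in the interior of a pool is bounded on average over time. With finitely many qualities and no ties it is bounded at all times, and this remains true in all nearby markets, separable or not.

The paper closest to ours is AMMO, whose environment we extend. Their Claim 1 shows, for two qualities and two review options, that the better product has a stochastically larger score. Our Lemma 1 is a quantitative version for general qualities and scales. Ifrach, Maglaras, Scarsini, and Zseleva (2019) study Bayesian customers who see the ordered history. Besbes and Scarsini (2018) and Bondi (2025) derive distortions in ratings when customers are naive, and Li and Hitt (2008) document self-selection in reviews. Our customers understand selection perfectly. Among recent papers, Koh and Li (2026) study learning about two products without a selection effect, and Zhao (2026) studies learning from garbled records of actions.

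The failure we describe differs from the confounded learning of Smith and Sørensen (2000), because here every review remains informative to someone who sees the history. It is closer to Bond, Goldstein, and Prescott (2010), where a price can fail to reveal fundamentals because a decision maker reacts to it. Their model is static, whereas our outcome is selected by the dynamics of learning.

Ironing is familiar from Mussa and Rosen (1978) and Myerson (1981), and from isotonic regression (Barlow, Bartholomew, Bremner, and Brunk (1972)). In mechanism design, incentive compatibility imposes monotonicity. Here it arises without a designer. The same operation describes sticky particles (Brenier and Grenier (1998)) and small-noise limits of rank-based diffusions (Jourdain and Reygner (2014)). In the latter, drifts are given functions of rank. Ours depend on a Bayesian posterior that we cannot assume to be monotone in the rating, so we use a different argument.

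Section 2 describes the environment. Section 3 characterizes long-run ratings, Section 4 studies learning and its speed, and Section 5 studies ratings within a pool. Section 6 concludes. Proofs are in Appendix A.

## 2. ENVIRONMENT

### 2.1. *Customers and the Rating System*

A product has quality $Q\in[0,1]$, drawn from a common prior $\nu$ whose support $\mathcal Q$ has at least two points. Reviews $Y_1,Y_2,\ldots$ take values in $\{0,\ldots,K\}$. The case $K=1$ corresponds to likes and dislikes, and $K=4$ to five stars. The *total score* and the *rating* after $t$ reviews are

$$X_t=Y_1+\cdots+Y_t,\qquad R_t=X_t/t,$$

with $X_0=0$. Customers see $t$ and $R_t$. As in AMMO's model of summary statistics, time is counted in reviews, and customers observe neither the order of reviews nor the number of non-buyers. Their *belief* is

$$q_t=\mathbb E[Q\mid X_t].$$

The belief determines who buys, and hence the distribution of the next review:

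$$\mathbb P[Y_{t+1}\ge y\mid Q,Y_1,\ldots,Y_t]=H_y(Q,q_t),\qquad y=1,\ldots,K.$$

A *market* consists of $\nu$, $K$, and the functions $H_y$. The mean review and the full-information rating are

$$r(Q,q)=\sum_{y=1}^K H_y(Q,q),\qquad g(Q)=r(Q,Q).$$

### 2.2. *Review Decisions and Selection*

ASSUMPTION 1—Regularity and Negative Selection: *On $[0,1]^2$, the functions $H_y$ are twice continuously differentiable, $1>H_1>\cdots>H_K>0$, $\partial_QH_y>0$ for every $y$, and $\partial_qr<0$.*

ASSUMPTION 2—Selection of at Most One Star: *For all $Q,q,q'$ and $1\le y<K$, we have $H_{y+1}(Q,q)\le H_y(Q,q')$.*

Assumption 2 says that a change in beliefs cannot raise a review by more than one star, in the sense of stochastic dominance. It is vacuous when $K=1$.

Under Assumption 1, every score in $\{0,\ldots,Kt\}$ has positive probability. Bayes' rule therefore determines the functions $q_t(x)$ uniquely, by recursion on $t$. Given these functions, the score is a Markov chain for each quality $z\in[0,1]$. We denote its law by $\mathbb P_z$.

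EXAMPLE 1—Tastes: As in AMMO, a buyer's utility is $\theta+\zeta+Q-p$. She knows her taste $\theta$ before buying and learns the independent, mean-zero shock $\zeta$ afterwards. She buys if $\theta\ge p-q$, and her review is the number of thresholds $\lambda_1<\cdots<\lambda_K$ that her utility exceeds. Thus

$$H_y(Q,q)=\mathbb E\big[1-F_\zeta(\lambda_y+p-\theta-Q)\mid\theta\ge p-q\big].$$

Assumption 1 holds if $\theta$ has a positive $C^1$ density around $[p-1,p]$ and $\zeta$ has a positive $C^1$ density that is bounded with a bounded derivative. Selection is negative because the marginal buyer has the lowest taste among buyers.

EXAMPLE 2—Linear Demand: There are finitely many customer segments. An arriving customer belongs to segment $j$ and buys with probability $D_j(q)$, which is affine and nondecreasing in $q$. This happens when outside options are uniformly distributed within each segment. Every buyer leaves a review, whose distribution depends only on her segment and on $Q$ and has mean $r_j(Q)$. Suppose $D=\sum_jD_j>0$ and $B=\sum_jD_j'>0$. Then

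$$r(Q,q)=\frac{\sum_jD_j(q)r_j(Q)}{D(q)}.$$

The marginal buyer's mean review is $g^m(Q)=\sum_jD_j'r_j(Q)/B$. Selection is negative when $g^m<g$.

The full history provides a benchmark. If customers saw it, their belief would be a bounded martingale with a limit $q_\infty$, and the rating would converge to $r(Q,q_\infty)$. Since $r$ is strictly increasing in $Q$, the history would reveal $Q$. All failures of learning below are therefore caused by averaging.

## 3. LONG-RUN RATINGS

### 3.1. *Learning Dynamics*

A better product has a stochastically higher score at every date, whatever the shape of $g$. Let $\delta=\min_{y,Q,q}\partial_QH_y(Q,q)>0$.

LEMMA 1: *Suppose Assumptions 1 and 2 hold. Let $z<z'$, and let $X$ and $X'$ be independent, with the laws of $X_t$ under $\mathbb P_z$ and $\mathbb P_{z'}$. For every nondecreasing function $f$,*

$$\mathbb Ef(X')-\mathbb Ef(X)\ \ge\ \tanh\big(2\delta(z'-z)\big)\,\mathbb E\big|f(X')-f(X)\big|.$$

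Intuitively, a worse product cannot overtake a better one without first reaching the same score. At that point the two attract the same buyers, and the better product has the advantage.

We measure the strength of selection by the function $\sigma$ defined through

$$r(Q,q)=g(Q)+\sigma(Q,q)(Q-q).\tag{1}$$

Explicitly, $\sigma(Q,q)=-\int_0^1\partial_qr(Q,Q+u(q-Q))\,du$, which is positive and continuously differentiable. An underestimated product receives reviews above its full-information rating, and an overestimated product receives reviews below it.

Define the weights

$$w^+(Q)=\exp\Big(-\int_0^Q\max_q\partial_z\log\sigma(z,q)\,dz\Big),\qquad w^-(Q)=\exp\Big(-\int_0^Q\min_q\partial_z\log\sigma(z,q)\,dz\Big).$$

For every $q$, the product $w^+(Q)\sigma(Q,q)$ is nonincreasing in $Q$ and $w^-(Q)\sigma(Q,q)$ is nondecreasing in $Q$. Let $\kappa=\log(w^-(1)/w^+(1))\ge0$.

DEFINITION 1—Separability: A market is *separable* if $\sigma(Q,q)=a(Q)k(q)$ for positive functions $a$ and $k$. Equivalently, $\kappa=0$, and then $w^+=w^-$ is proportional to $1/a$.

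Every market in which $r$ is affine in $q$ is separable. So is every market with linear demand, because in Example 2

$$\sigma(Q,q)=\big(g(Q)-g^m(Q)\big)\cdot\frac{B}{D(q)}.\tag{2}$$

### 3.2. *Ironing*

DEFINITION 2—Ironing: For a positive continuous weight $w$, the *$w$-ironing* of $g$ is the nondecreasing function $f$ that minimizes $\mathbb E[w(Q)(f(Q)-g(Q))^2]$. A *pool* is a level set of this function containing more than one point of $\mathcal Q$.

The ironing is unique up to $\nu$-null sets. On each pool it equals the $w$-weighted average of $g$, and elsewhere it equals $g$. Let $g^+$ and $g^-$ be the ironings of $g$ with weights $w^+$ and $w^-$.

THEOREM 1: *Suppose Assumptions 1 and 2 hold. There is a constant $C$ such that, for all $t\ge1$ and $\varepsilon>0$,*

$$\mathbb P\big[R_t\ge g^+(Q)+\varepsilon\big]+\mathbb P\big[R_t\le g^-(Q)-\varepsilon\big]\le Ce^{-t\varepsilon^2/(4K^2)}.$$

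*Consequently, almost surely,*

$$g^-(Q)\le\liminf_{t\to\infty}R_t\le\limsup_{t\to\infty}R_t\le g^+(Q).$$

*Moreover, $\|g^+-g^-\|\le\kappa\|g-g^+\|$ in the norm of $L^2(w^-\nu)$.*

The intuition is clearest in a separable market. Among products with a given rating, those above the posterior mean are underestimated and those below it are overestimated. By (1), the former gain rating points relative to $g$ and the latter lose them. Bayes' rule makes the weighted gains and losses cancel. Mistaken beliefs thus transfer rating points from lower to higher qualities, and only among products that share a rating. By Lemma 1, the transfers must be large enough to make expected ratings monotone. These are the optimality conditions of the ironing problem.

Without separability, gains and losses need not cancel exactly under any single weight. The weights $w^+$ and $w^-$ bound the imbalance from each side.

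### 3.3. *Separable Markets*

THEOREM 2: *Suppose Assumptions 1 and 2 hold and $\sigma(Q,q)=a(Q)k(q)$. Let $g^*$ be the $(1/a)$-ironing of $g$.*

1. *$R_t\to g^*(Q)$ almost surely, and $\mathbb E(R_t-g^*(Q))^2=O(1/t)$.*
2. *The long-run error of beliefs is given by*
$$\frac1t\sum_{s<t}\mathbb E\big[k(q_s)(Q-q_s)^2\big]=\mathbb E\left[Q\,\frac{g^*(Q)-g(Q)}{a(Q)}\right]+O(t^{-1/2}).$$
3. *Under linear demand, let $\bar q_t$ be the average of $q_0,\ldots,q_{t-1}$ with weights proportional to $1/D(q_s)$. Then $\bar q_t\to b(Q)$ almost surely, where $b(Q)$ is the unique solution of $r(Q,b(Q))=g^*(Q)$.*

Under linear demand, $1/D(q_s)$ is the expected number of customers who arrive between two reviews. Part 3 therefore describes the average customer's belief. Each product sells just enough to bring its rating to the ironed level.

Part 2 also has a welfare interpretation. A customer whose cutoff belief is $c$ gains $Q-c$ from buying, and cutoffs have density $B$. Mistaken purchase decisions thus cost $B(Q-q)^2/2$ per arrival. By (2), the long-run welfare loss per review is

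$$\frac12\,\mathbb E\left[Q\,\frac{g^*(Q)-g(Q)}{g(Q)-g^m(Q)}\right].$$

EXAMPLE 3: Let $Q$ be uniform and $K=1$. One seventh of customers are fans, who always buy and like the product with probability $0.5+0.3Q$. The others buy with probability $q$ and like it with probability $0.1+0.3Q$. Then

$$g(Q)=0.1+0.3Q+\frac{0.4}{1+6Q},$$

and the ironing weight is proportional to $1+6Q$. Under full information the worst product would have the highest rating of all, $g(0)=0.5$.

The function $(1+6Q)(0.35-g(Q))=0.15(1-2Q)(6Q-1)$ integrates to zero on $[0,1/2]$, and $g$ is increasing on $[1/2,1]$. Hence $g^*=0.35$ on $[0,1/2]$ and $g^*=g$ above it. Every product in the bottom half ends up with a rating of $0.35$. The worst product permanently sells 60% more than it would under full information, and the welfare loss per review converges to $1/256$.

EXAMPLE 4: In Example 1, let $K=1$, let $\theta$ be bounded, and let $\zeta$ be uniform on a wide interval. Suppose $\mathbb E[\theta\mid\theta\ge c]$ has a constant slope $\rho>0$ for $c\in[p-1,p]$. Then $r(Q,q)=r_0+\gamma(Q-\rho q)$ for constants $r_0$ and $\gamma>0$.

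If $\rho>1$, as with a Pareto tail, all qualities form one pool. For every prior, the time average of $\operatorname{Var}(q_t)/\operatorname{Var}(Q)$ converges to $1/\rho$. The limiting rating is the same for all products, yet its vanishing fluctuations continue to explain a fixed share of the variance of quality.

## 4. COMPLETE LEARNING AND THE SPEED OF LEARNING

We now return to general markets. Define the cumulative error

$$L_t=\sum_{s<t}\mathbb E(Q-q_s)^2.$$

THEOREM 3: *Suppose Assumptions 1 and 2 hold. Then $L_t/t\to0$ if and only if $g$ is nondecreasing on $\mathcal Q$. More precisely, there are positive constants $c$ and $C$ such that the following hold for all $t\ge1$.*

1. *If $g$ is not nondecreasing on $\mathcal Q$, then $L_t\ge ct$.*
2. *If $g$ is nondecreasing on $\mathcal Q$, then $L_t\le C\sqrt t$. If, in addition, some open interval $I$ contains two points of $\mathcal Q$ and $g$ is constant on $I\cap\mathcal Q$, then $L_t\ge c\sqrt t$.*
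3. *If $g$ is strictly increasing on $\mathcal Q$, then $q_t\to Q$ almost surely. If its difference quotients on $\mathcal Q$ are bounded away from zero, then $\mathbb E(Q-q_t)^2\le C/t$.*

Suppose $\mathcal Q$ is finite and $g$ is one-to-one on it. There is then a consistent steady state in which customers decode the rating by inverting $g$. Part 1 shows that the market does not converge to it unless $g$ is increasing.

With two qualities and two review options, the three parts correspond to the failure of AMMO's weak separation condition, equality in that condition, and strict separation. At equality, part 2 implies that error probabilities are not summable, so the exponential bound in the proof of their Theorem 3(2) cannot hold in that case. Our proofs do not rely on their theorems.

The condition is easy to check in Example 1. There, $g(Q)$ is the mean of an increasing function of the surplus $\theta+Q-p$, conditional on that surplus being nonnegative. If $\theta$ has an increasing hazard rate, then $g$ is nondecreasing. If the hazard rate is strictly decreasing, so is $g$. Under Assumptions 1 and 2, the average error therefore vanishes for every prior in the first case and for no prior in the second.

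## 5. RATINGS WITHIN A POOL

In a separable market, define

$$\Gamma(z)=\mathbb E\left[\frac{g^*(Q)-g(Q)}{a(Q)}\,\mathbf 1\{Q>z\}\right]\ge0.$$

This is the long-run weighted transfer of rating points across quality $z$. In Example 3 it is positive exactly on $(0,1/2)$.

When $\mathcal Q$ is finite, we say there are *no ties* if $\Gamma(z)>0$ at every element $z$ of a pool other than its highest. This fails only if two adjacent groups of qualities have exactly the same weighted average of $g$.

THEOREM 4: *Consider a separable market satisfying Assumptions 1 and 2.*

1. *Let $z<z'$ and $\inf_{[z,z')}\Gamma>0$. If $(X_s)$ and $(X_s')$ are independent with laws $\mathbb P_z$ and $\mathbb P_{z'}$, then*
$$\sup_{t\ge1}\frac1t\sum_{s<t}\mathbb E|X_s'-X_s|<\infty.$$
2. *Suppose $\mathcal Q$ is finite and there are no ties, and let $A$ be a pool. Consider any market with the same $\nu$ and $K$ that satisfies Assumptions 1 and 2 and whose functions $H_y$ are sufficiently close in the $C^2$ norm. In that market, there are $\alpha>0$ and a deterministic sequence $(x_t)$ such that*
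$$\sup_t\mathbb E_z\,e^{\alpha|X_t-x_t|}<\infty\qquad\text{for all }z\in A.$$

Intuitively, a product that moves ahead of its pool is believed to be better, draws less enthusiastic buyers, and is pulled back. This force does not weaken as reviews accumulate. Part 2 also shows that exact pooling is not an artifact of separability.

In the setting of part 2, the ratings of pooled products differ by order $1/t$, far less than sampling error. A bounded number of further reviews can bring any two of them to the same score with probability bounded away from zero. The total variation distance between their score distributions therefore stays bounded away from one at all dates.

## 6. CONCLUSION

Under negative selection of at most one star, Bayesian learning from an average rating irons out reversals in the full-information rating. In separable markets this gives the exact limit of ratings and the exact long-run loss. In general markets it gives two-sided bounds and a necessary and sufficient condition for the average error to vanish.

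Some questions remain open. When the market is not separable and $g^-\ne g^+$, we have bounded the limit points of the rating but have not shown that it converges. We have also not treated positive selection, selection of more than one star, or platforms that display the whole histogram of reviews. In the last two cases a worse product can pass a better one without first having the same displayed statistics, so the analysis would need a substitute for Lemma 1.

## APPENDIX A

### A.1. *Preliminaries*

The letters $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line. Inside expectations, we omit the argument $Q$ of functions of quality. We write $r_t=r(Q,q_t)$ and $e_t=\mathbb E(Q-q_t)^2$.

Since $\mathbb E[Q-q_t\mid X_t]=0$, every bounded function $u(z,x)$ satisfies

$$\mathbb E\big[u(Q,X_t)(Q-q_t)\big]=\mathbb E\big[\big(u(Q,X_t)-u(q_t,X_t)\big)(Q-q_t)\big].\tag{A-1}$$

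The left side is therefore nonnegative if $u$ is nondecreasing in $z$, and nonpositive if $u$ is nonincreasing in $z$. It is at least $ce_t$ if $u$ has slope at least $c$ in $z$. It is at most $Ce_t$ in absolute value if $u$ is $C$-Lipschitz in $z$.

By (1), every bounded function $u$ of quality satisfies

$$\mathbb E\big[u\,(X_t-tg)\big]=\sum_{s<t}\mathbb E\big[u\,\sigma(Q,q_s)(Q-q_s)\big].\tag{A-2}$$

An ironing is a projection onto a closed convex cone in $L^2(w\nu)$. We always choose a version that is nondecreasing on all of $[0,1]$ and takes values in $[0,K]$.

LEMMA A-1: *Let $\bar g$ be the $w$-ironing of $g$. Let $F:[0,1]\times[0,K]\to\mathbb R$ be bounded, nondecreasing in its first argument, and uniformly Lipschitz in its second. Then*

$$\mathbb E\big[w\,(g-\bar g)\,F(Q,\bar g(Q))\big]\le0.$$

*In particular, $\mathbb E[w(g-\bar g)]=\mathbb E[w(g-\bar g)\bar g]=0$.*

PROOF: If $f$ is bounded and nondecreasing, then $\bar g+\varepsilon f$ is nondecreasing for $\varepsilon>0$. Optimality gives $\mathbb E[w(g-\bar g)f]\le0$. The functions $\bar g+\varepsilon$ and $(1+\varepsilon)\bar g$ are nondecreasing for small $\varepsilon$ of either sign, which gives the two equalities. If $M$ is a Lipschitz constant of $F$ in its second argument, then $f(z)=F(z,\bar g(z))+M\bar g(z)$ is nondecreasing. Apply the inequality to this $f$. *Q.E.D.*

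### A.2. *Proofs*

PROOF OF LEMMA 1: We compare a derivative with a variance, as is done for increasing events in reliability and percolation theory (Grimmett (1999, Chapter 2)).

Fix $1\le j\le Kt$. Let $P(z)=\mathbb P_z[X_t\ge j]\in(0,1)$ and $h_s(x)=\mathbb P_z[X_t\ge j\mid X_s=x]$. By Assumption 2, the law of $X_{s+1}$ given $X_s=x$ is stochastically nondecreasing in $x$, whatever the beliefs $q_s(x)$ are. By backward induction, each $h_s$ is nondecreasing. Set

$$\Delta_s=h_{s+1}(X_s+K)-h_{s+1}(X_s)\in[0,1].$$

The functions $q_s(\cdot)$ do not depend on $z$. Differentiating the product of transition matrices therefore gives

$$P'(z)=\sum_{s<t}\mathbb E_z\sum_{y=1}^K\partial_QH_y(z,q_s)\big(h_{s+1}(X_s+y)-h_{s+1}(X_s+y-1)\big)\ge\delta\sum_{s<t}\mathbb E_z\Delta_s.$$

The martingale $h_s(X_s)$ runs from $P(z)$ to $\mathbf 1\{X_t\ge j\}$. Its increments have conditional variance at most $\Delta_s^2/4\le\Delta_s/4$. Hence $P(1-P)\le\frac14\sum_{s<t}\mathbb E_z\Delta_s$, and so $P'\ge4\delta P(1-P)$.

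Integrating the log odds from $z$ to $z'$ yields

$$\mathbb P[X<j\le X']\ge\beta\,\mathbb P[X'<j\le X],\qquad\beta=e^{4\delta(z'-z)}.$$

Multiply by $f(j)-f(j-1)\ge0$ and sum over $j$. This shows that the positive part of $f(X')-f(X)$ has at least $\beta$ times the expectation of its negative part. The lemma follows because $(\beta-1)/(\beta+1)=\tanh(2\delta(z'-z))$. *Q.E.D.*

PROOF OF THEOREM 1: Fix $\alpha$ with $0<|\alpha|\le1/K$. Let $(w,\bar g)=(w^+,g^+)$ if $\alpha>0$, and $(w,\bar g)=(w^-,g^-)$ if $\alpha<0$. Define

$$Z_t=X_t-t\bar g(Q),\qquad V_t=\mathbb E\big[w\,e^{\alpha Z_t}\big].$$

Since $|Y_{t+1}-\bar g|\le K$ and $e^x\le1+x+x^2$ for $|x|\le1$,

$$V_{t+1}\le(1+\alpha^2K^2)V_t+\alpha\mathbb E\big[we^{\alpha Z_t}(r_t-g)\big]+\alpha\mathbb E\big[we^{\alpha Z_t}(g-\bar g)\big].\tag{A-3}$$

We show that the last two terms are nonpositive.

*Step 1: The selection term.* By (1), the first of these terms equals $\alpha\mathbb E[u(Q,X_t)(Q-q_t)]$, where

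$$u(z,x)=w(z)\sigma(z,q_t(x))\cdot e^{\alpha(x-t\bar g(z))}.$$

If $\alpha>0$, both positive factors are nonincreasing in $z$. If $\alpha<0$, both are nondecreasing in $z$. In either case the term is nonpositive by (A-1).

*Step 2: The ironing term.* Conditioning on $Q$, the second term equals $\mathbb E[w(g-\bar g)F(Q,\bar g(Q))]$, where

$$F(z,v)=e^{-\alpha tv}\,\mathbb E_z\big[\alpha e^{\alpha X_t}\big].$$

The function $x\mapsto\alpha e^{\alpha x}$ is increasing for either sign of $\alpha$. By Lemma 1, $F$ is nondecreasing in $z$. The term is nonpositive by Lemma A-1.

*Step 3: The tail bounds.* We obtain $V_t\le V_0e^{\alpha^2K^2t}$. For $0<\varepsilon\le K$, take $\alpha=\pm\varepsilon/(2K^2)$. Since $w$ is bounded away from zero, Markov's inequality bounds each probability in the theorem by

$$Ce^{-|\alpha|\varepsilon t+\alpha^2K^2t}=Ce^{-t\varepsilon^2/(4K^2)}.$$

For $\varepsilon>K$ both probabilities are zero. The almost sure statement follows from the Borel–Cantelli lemma.

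*Step 4: The distance between the bounds.* Lemma A-1 gives

$$\mathbb E[w^+(g-g^+)(g^--g^+)]\le0,\qquad\mathbb E[w^-(g-g^-)(g^+-g^-)]\le0.$$

Adding these inequalities and rearranging,

$$\mathbb E\big[w^-(g^+-g^-)^2\big]\le\mathbb E\big[(w^--w^+)(g-g^+)(g^--g^+)\big].$$

Now $0\le w^--w^+\le(1-e^{-\kappa})w^-\le\kappa w^-$, and the Cauchy–Schwarz inequality completes the proof. *Q.E.D.*

PROOF OF THEOREM 2: *Part 1:* Here $g^+=g^-=g^*$. Apply Theorem 1, and integrate its tail bound to obtain the second moment.

*Part 2:* Take $u(z)=z/a(z)$ in (A-2). The $s$th summand is

$$\mathbb E[Qk(q_s)(Q-q_s)]=\mathbb E[k(q_s)(Q-q_s)^2].$$

By part 1, the left side of (A-2) is $t\,\mathbb E[Q(g^*-g)/a]+O(\sqrt t)$.

*Part 3:* Both $D(q)$ and $D(q)r(Q,q)$ are affine in $q$. Writing $W_t=\sum_{s<t}1/D(q_s)$, we therefore have

$$t=W_tD(\bar q_t),\qquad\sum_{s<t}r_s=W_tD(\bar q_t)\,r(Q,\bar q_t).$$

Thus $r(Q,\bar q_t)=\frac1t\sum_{s<t}r_s$. By the strong law for bounded martingale differences, this differs from $R_t$ by a term that vanishes almost surely. Hence $r(Q,\bar q_t)\to g^*(Q)$. Since $r(Q,\cdot)$ is continuous and strictly decreasing on $[0,1]$, the solution $b(Q)$ exists and is the limit of $\bar q_t$. *Q.E.D.*

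PROOF OF THEOREM 3: For a Lipschitz function $u$ of quality and any function $\phi$ with $|\phi|\le1$, equations (1), (A-1), and (A-2) give

$$\big|\mathbb E[u\,\phi(X_s)(r_s-g)]\big|\le Ce_s,\qquad\big|\mathbb E[u\,(X_t-tg)]\big|\le CL_t,\tag{A-4}$$

where $C$ does not depend on $\phi$.

Given $z_1<z_2$ in $\mathcal Q$, choose nonnegative Lipschitz functions $u_1$ and $u_2$ with $\mathbb Eu_i=1$. Take them to be supported on small neighborhoods of $z_1$ and $z_2$ that are a positive distance apart. Write $\mathbb E^i[\,\cdot\,]=\mathbb E[u_i\,\cdot\,]$.

*Part 1:* Choose $z_1<z_2$ with $g(z_1)>g(z_2)$, and make the neighborhoods small enough that $\mathbb E^1g>\mathbb E^2g$. Lemma 1 gives $\mathbb E^2X_t\ge\mathbb E^1X_t$. By (A-4),

$$CL_t\ge\mathbb E[(u_2-u_1)(X_t-tg)]\ge t\,(\mathbb E^1g-\mathbb E^2g).$$

*Part 2, upper bound:* Let $u(z)=e^zw^-(z)$. Then $\partial_z(u\sigma)\ge u\sigma\ge c$. By (A-1) and (A-2), $cL_t\le\mathbb E[u(X_t-tg)]$. Both ironings equal $g$ almost surely, so the right side is $O(\sqrt t)$ by Theorem 1.

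*Part 2, lower bound:* Choose $u_1$ and $u_2$ supported in $I$. Let $v$ be the value of $g$ on $I\cap\mathcal Q$, and let $Z_s=X_s-sv$. By (A-4), $|\mathbb E^iZ_s|\le CL_s$.

Let $Z^1$ and $Z^2$ be independent, with the laws of $Z_s$ under $\mathbb E^1$ and $\mathbb E^2$. Integrating Lemma 1 over the two qualities gives $\mathbb E|Z^2-Z^1|\le CL_s$. By Jensen's inequality,

$$\mathbb E^1|Z_s|\le\mathbb E|Z^1-Z^2|+|\mathbb E^2Z_s|\le CL_t\qquad\text{for all }s\le t.\tag{A-5}$$

Let $f(x)=\sqrt{t+x^2}$. This function is convex, satisfies $|f'|\le1$, and has $f''\ge c/\sqrt t$ on $|x|\le\sqrt t+K$. By Assumption 1, the conditional variance of a review is bounded away from zero. Taylor's theorem, (A-4) with $\phi(X_s)=f'(Z_s)$, and Markov's inequality applied to (A-5) give, for $s<t$,

$$\mathbb E^1[f(Z_{s+1})-f(Z_s)]\ge-Ce_s+\frac c{\sqrt t}\,\mathbb E^1\mathbf 1\{|Z_s|\le\sqrt t\}\ge-Ce_s+\frac c{\sqrt t}-\frac{CL_t}{t}.$$

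Sum over $s<t$. Since $f(x)-f(0)\le|x|$, the sum of the left sides is at most $CL_t$ by (A-5). Hence $c\sqrt t\le CL_t$.

*Part 3:* Let $\hat Q_t$ minimize $|g(z)-R_t|$ over $z\in\mathcal Q$. Then $|g(\hat Q_t)-g(Q)|\le2|R_t-g(Q)|$. If the difference quotients of $g$ are bounded away from zero, Theorem 1 gives $e_t\le\mathbb E(Q-\hat Q_t)^2\le C/t$.

If $g$ is only strictly increasing, its inverse on $g(\mathcal Q)$ is uniformly continuous by compactness. By Theorem 1, $\mathbb P[|\hat Q_t-Q|>\varepsilon]$ is summable in $t$ for every $\varepsilon>0$. Thus $\hat Q_t\to Q$ almost surely. Moreover,

$$|q_t-\hat Q_t|\le\varepsilon+\mathbb P\big[|\hat Q_t-Q|>\varepsilon\mid X_t\big].$$

The last term has summable expectations, so it vanishes almost surely. Hence $q_t\to Q$ almost surely. *Q.E.D.*

PROOF OF THEOREM 4: Let $w=1/a$.

*Part 1:* Let $Z_s=X_s-sg^*(Q)$ and $m_s(x)=\mathbb E_xX_s$ for $x\in[0,1]$. The function $m_s$ is continuously differentiable, and it is nondecreasing by Lemma 1. Expanding the square,

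$$\mathbb E[wZ_{s+1}^2]-\mathbb E[wZ_s^2]\le K^2\,\mathbb Ew+2\mathbb E\big[k(q_s)Z_s(Q-q_s)\big]+2\mathbb E\big[w(g-g^*)Z_s\big].$$

Given $X_s$, the variable $Z_s$ is nonincreasing in $Q$, so the middle term is nonpositive by (A-1). By the two equalities in Lemma A-1,

$$\mathbb E\big[w(g-g^*)Z_s\big]=\mathbb E\big[w(g-g^*)m_s(Q)\big]=-\int_0^1\Gamma(x)m_s'(x)\,dx.$$

The same lemma gives $\Gamma\ge0$. Summing over $s<t$,

$$2\Big(\inf_{[z,z')}\Gamma\Big)\sum_{s<t}\big(m_s(z')-m_s(z)\big)\le tK^2\,\mathbb Ew.$$

Lemma 1 with $f(x)=x$ completes the proof of this part.

*Part 2:* We keep $w$, $k$, $g^*$, and $A=\{z_1<\cdots<z_n\}$ from the separable market. All other objects refer to the nearby market. The quantity

$$\eta=\sup_{z,q}|w(z)\sigma(z,q)-k(q)|$$

tends to zero with the $C^2$ distance between the two markets. The constants below do not depend on $t$, on $\alpha$, or on the choice of market in a small enough neighborhood.

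*Step 1: Different pools separate.* The functions $g$ and $w^\pm$ depend continuously on the market. Since $\mathcal Q$ is finite, so do the ironings, and hence $g^\pm$ are close to $g^*$ on $\mathcal Q$. The value of $g^*$ on $A$ differs from its values elsewhere on $\mathcal Q$. By Theorem 1, one can guess from $R_t$ whether $Q\in A$ with error probability at most $Ce^{-c_0t}$, for some $c_0>0$. Writing $\mu_t=\mathbb P[Q\in A\mid X_t]$, we obtain

$$\mathbb E[\mu_t(1-\mu_t)]\le Ce^{-c_0t}.\tag{A-6}$$

*Step 2: A measure of dispersion.* Let $\tilde{\mathbb E}$ denote expectation when quality equals $z_i$ with probability $p_i\propto w(z_i)\nu(\{z_i\})$ and the score follows $\mathbb P_{z_i}$. For $0<\alpha K\le\min\{1,c_0\}$, define

$$M_t^\pm=\tilde{\mathbb E}e^{\pm\alpha X_t},\qquad F_t=M_t^+M_t^-\ge1,\qquad\psi(x)=M_t^-e^{\alpha x}-M_t^+e^{-\alpha x}.$$

The function $\psi$ is increasing, $\tilde{\mathbb E}\psi(X_t)=0$, and $|\psi(X_t)|\le e^{\alpha Kt}$.

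Choose $x_t$ so that $M_t^+e^{-\alpha x_t}=M_t^-e^{\alpha x_t}$. Then

$$\tilde{\mathbb E}\cosh(\alpha(X_t-x_t))=\sqrt{F_t},\qquad\psi(x)=2\sqrt{F_t}\,\sinh(\alpha(x-x_t)).$$

It therefore suffices to show that $F_t$ is bounded. Since $|\sinh|\ge\cosh-1$, we also have

$$\tilde{\mathbb E}|\psi(X_t)|\ge2\sqrt{F_t}\big(\sqrt{F_t}-1\big)\ge F_t-1.\tag{A-7}$$

As in (A-3), $M_{t+1}^\pm\le(1+\alpha^2K^2)M_t^\pm\pm\alpha\tilde{\mathbb E}[e^{\pm\alpha X_t}r_t]$. Multiplying these two bounds and dropping a negative term,

$$F_{t+1}\le(1+3\alpha^2K^2)F_t+\alpha(1+\alpha^2K^2)\,\tilde{\mathbb E}[\psi(X_t)r_t].\tag{A-8}$$

*Step 3: The selection term.* Use (1), and write $w\sigma=(w\sigma-k)+k$. Note that

$$\big|\mathbb E[\mathbf 1\{Q\in A\}(Q-q_t)\mid X_t]\big|\le\mu_t(1-\mu_t).$$

By (A-6) and $\alpha K\le c_0$,

$$\big|\tilde{\mathbb E}[\psi(X_t)(r_t-g)]\big|\le C\eta\,\tilde{\mathbb E}|\psi(X_t)|+Ce^{(\alpha K-c_0)t}\le C\eta\,\tilde{\mathbb E}|\psi(X_t)|+C.\tag{A-9}$$

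*Step 4: The restoring force.* Let

$$\psi_i=\mathbb E_{z_i}\psi(X_t),\qquad\gamma_i=\sum_{l>i}p_l\big(\tilde{\mathbb E}g-g(z_l)\big).$$

In the separable market, $\gamma_i$ is a positive multiple of $\Gamma(z_i)$ for $i<n$. Because there are no ties, these numbers are bounded away from zero in all nearby markets. Since $\sum_ip_i\psi_i=0$, summation by parts gives

$$\tilde{\mathbb E}[\psi(X_t)g]=-\sum_{i<n}\gamma_i(\psi_{i+1}-\psi_i).$$

Let $d_i$ be the expected absolute difference between the values of $\psi$ at independent scores of qualities $z_i$ and $z_{i+1}$. Lemma 1 gives $\psi_{i+1}-\psi_i\ge cd_i$.

For independent scores of any two qualities in $A$, the corresponding expected difference is at most $2\sum_id_i$. This follows from the triangle inequality along a chain of adjacent qualities, passing through a neighbor if the two qualities are equal. Since $\tilde{\mathbb E}\psi(X_t)=0$, Jensen's inequality gives $\tilde{\mathbb E}|\psi(X_t)|\le2\sum_id_i$. Hence, for some $c_1>0$,

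$$\tilde{\mathbb E}[\psi(X_t)g]\le-c_1\tilde{\mathbb E}|\psi(X_t)|.\tag{A-10}$$

*Step 5: Conclusion.* Shrink the neighborhood so that $C\eta\le c_1/2$ in (A-9). Combining (A-7)–(A-10),

$$F_{t+1}\le\big(1+3\alpha^2K^2-\alpha c_1/2\big)F_t+C.$$

For small $\alpha$, the coefficient of $F_t$ lies in $(0,1)$. Since $F_0=1$, the sequence $F_t$ is bounded. *Q.E.D.*
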